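# Strong convergence of a two-step algorithm with rounding for split feasibility problems without demiclosedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a two-step Halpern-type algorithm for consistent split feasibility problems whose constraints are fixed point sets of $\kappa$-demicontractive mappings of separable Hilbert spaces. Its steps have closed form, use no operator norm and store a fixed number of vectors. Under standard conditions on the parameters, it converges strongly to the solution nearest to the anchor if each mapping $T$ satisfies one of three conditions: $\kappa<1$ and $I-T$ is closed at the origin; $\kappa=1$ and $T$ is demicontinuous; or $\kappa>1$ and $I-T$ is $L$-Lipschitz with $(\kappa-1)L<2$. Demiclosedness is not assumed. It is replaced by a rounding operation, without which convergence can fail. If $(\kappa-1)L\ge2$, no deterministic or randomized method based on evaluations converges almost surely to a fixed point for all such mappings of $\ell^2$. These results extend a theorem of Tang and Chang.

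**MSC:** 47J25; 47H09; 90C25

**Keywords:** split feasibility problem; two-step iterative algorithm; strong convergence; demicontractive mapping; demiclosedness

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1.1}$$

It is a standard model in image reconstruction and radiation therapy planning. We always assume that $\Gamma\neq\emptyset$.

The basic method is Byrne's CQ algorithm [2],

$$x_{n+1}=P_C\big(x_n-\tau_nA^*(I-P_Q)Ax_n\big),\qquad 0<\tau_n<2/\|A\|^2 .$$

López *et al.* [3] removed the dependence on $\|A\|$ by taking

$$\tau_n=\frac{\rho_n\|(I-P_Q)Ax_n\|^2}{2\|A^*(I-P_Q)Ax_n\|^2},\qquad 0<\rho_n<4. \tag{1.2}$$

In infinite dimensions, strong convergence is obtained by adding an anchor $u$ in the manner of Halpern [4]; see [3, 5].

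Tang and Chang [6] treated $C=F(S)$ and $Q=F(T_1)\cap F(T_2)$, where $F(\cdot)$ denotes the fixed point set, by the scheme

$$\begin{cases}y_n=\beta_nu+(1-\beta_n)\big(x_n-\tau_nA^*(I-T_1)Ax_n\big),\\ x_{n+1}=S\big(\alpha_nu+(1-\alpha_n)(y_n-\xi_nA^*(I-T_2)Ay_n)\big),\end{cases} \tag{1.3}$$

with $\tau_n,\xi_n$ of the form (1.2). They assume that $S,T_1,T_2$ are firmly nonexpansive, that the functions $\|(I-T_i)(\cdot)\|$ are convex, that $\alpha_n,\beta_n\to0$ and $\sum\beta_n=\infty$, and that $\{\alpha_n/\beta_n\}$ is bounded. Their conclusion is $x_n\to P_\Gamma u$. Their proof also uses $\inf_n\rho_n(4-\rho_n)>0$.

Much wider classes of mappings have been studied. For $\kappa\in\mathbb R$, call $T$ *$\kappa$-demicontractive* if $F(T)\ne\emptyset$ and

$$\|Tw-z\|^2\le\|w-z\|^2+\kappa\|w-Tw\|^2\quad\text{for all } w \text{ and all } z\in F(T). \tag{1.4}$$

The term is usually reserved for $\kappa<1$. A firmly nonexpansive mapping with a fixed point satisfies (1.4) with $\kappa=-1$. The values $\kappa=0$ and $\kappa=1$ define the quasi-nonexpansive and the quasi-pseudocontractive mappings. Split problems with $\kappa<1$ are treated in [7–10], and those with $\kappa=1$ and Lipschitz mappings in [11]. For $\kappa>1$, (1.4) is the weak Minty condition of [12, 13], imposed at every fixed point. Alacaoglu, Kim and Wright [14] obtained residual bounds under that condition when $I-T$ is $L$-Lipschitz and $(\kappa-1)L<2$.

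To our knowledge, the strong convergence theorems for explicit schemes in this literature all assume, or derive from stronger hypotheses, that $I-T$ is demiclosed at the origin. In infinite dimensions this does not follow from Lipschitz continuity. The closest result that avoids it is due to Bauschke, Chen and Wang [15], for quasi-nonexpansive mappings with $I-T$ closed at the origin. Like the shrinking projection method [16], their method keeps every half-space it has generated, so its $n$th step is a quadratic program with about $n$ constraints.

The purpose of this paper is to remove demiclosedness while keeping closed-form steps and a fixed number of stored vectors, and to find how far $\kappa$ can be increased. Our results are as follows.

1. In separable spaces, a two-step algorithm converges strongly to $P_\Gamma u$ for countably many mappings, each satisfying one of the conditions (A), (B), (C) of Section 2 (Theorem 3.1). In particular, every continuous quasi-pseudocontractive mapping is allowed. The convexity assumption of [6] and the bound on $\alpha_n/\beta_n$ are not needed. Separability can be dropped if the storage may grow (Corollary 3.3).
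2. The algorithm has to be modified. Scheme (1.3), Halpern's iteration and Haugazeau's method can all fail for a Lipschitz mapping with $\kappa=-1$ (Proposition 3.4).
3. For $L$-Lipschitz $I-T$ on $\ell^2$, the range $(\kappa-1)L<2$ cannot be enlarged by any method based on evaluations of $T$ (Theorem 3.5).

The new device is to evaluate the mapping at a rounded copy of the iterate. At a fixed precision, a bounded sequence has only finitely many rounded values. One half-space therefore recurs infinitely often, and its weak closedness takes the place of demiclosedness. We claim no rate of convergence.

Several other ingredients are borrowed. Projection onto a half-space found at a trial point is used in [13, 17], and inner iterations for the trial point in [14, 18]. Case (B) of Lemma 2.1 is a form of Minty's argument [19]. The control condition goes back to Browder [20], and the subsequence argument is in the spirit of Maingé [21]. Our counterexamples use a spiral of the kind found in [22, 23] and the resisting oracle technique [24].

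## 2 Preliminaries and lemmas

All Hilbert spaces are real. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_E$ for the metric projection onto $E$, $d(x,E)$ for the distance to $E$, and $t_+=\max\{t,0\}$. Also $\mathbb N=\{1,2,\dots\}$.

Let $T$ be a $\kappa$-demicontractive self-mapping of a Hilbert space $K$, and put

$$G=I-T,\qquad \mu=\frac{\kappa-1}{2},\qquad D(w)=\{v\in K:\langle Gw,v-w\rangle\le\mu\|Gw\|^2\}.$$

Expanding the left side of (1.4) shows that (1.4) is equivalent to

$$F(T)\subset D(w)\quad\text{for all }w\in K. \tag{2.1}$$

The mapping $G$ is *closed at the origin* if $v_n\to v$ and $Gv_n\to0$ imply $Gv=0$. It is *demiclosed at the origin* if the same holds with $v_n\rightharpoonup v$ in place of $v_n\to v$. The mapping $T$ is *demicontinuous* if $v_n\to v$ implies $Tv_n\rightharpoonup Tv$.

We call the $\kappa$-demicontractive mapping $T$ *admissible* if one of the following holds:

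- **(A)** $\kappa<1$ and $G$ is closed at the origin;
- **(B)** $\kappa=1$ and $T$ is demicontinuous;
- **(C)** $\kappa>1$ and $G$ is $L$-Lipschitz for some $L$ with $(\kappa-1)L<2$.

Inequality (1.4) persists when $\kappa$ increases. Hence a continuous mapping with an unknown constant $\kappa\le1$ can always be handled under (B).

Let $e_1,e_2,\dots$ be mutually orthogonal vectors in $K$, each of norm $1$ or $0$, with closed linear span $K_0$. Except in Corollary 3.3, the algorithm uses an orthonormal basis, padded with zeros if $\dim K<\infty$, so that $K_0=K$. Define the truncation and the *rounding* at level $k$ by

$$\Pi_kv=\sum_{m=1}^k\langle v,e_m\rangle e_m,\qquad [v]_k=2^{-k}\sum_{m=1}^k\big\lfloor2^k\langle v,e_m\rangle\big\rfloor e_m .$$

For $l\in\mathbb N$ and $q\in K$, define the *trial point*

$$W_l(q)=\begin{cases}q,&\kappa<1,\\ q-l^{-1}\Pi_lGq,&\kappa=1,\\ w_l,\ \text{ where } w_0=q,\ \ w_{s+1}=q-(\mu+l^{-1})Gw_s,&\kappa>1.\end{cases} \tag{2.2}$$

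The constant $L$ does not enter this definition.

**Lemma 2.1** *Let $T$ be admissible and $v\in K$. In case* (B) *assume that $Gv\in K_0$. Suppose that for each $l\in\mathbb N$ there is a sequence $q_k\to v$ such that $v\in D(W_l(q_k))$ for all $k$. Then $v\in F(T)$.*

*Moreover, $F(T)=\bigcap_{w\in K}D(w)$ for every admissible $T$, so $F(T)$ is closed and convex.*

*Proof* (A) Here $\mu<0$, and $v\in D(q_k)$ gives $|\mu|\|Gq_k\|^2\le\langle Gq_k,q_k-v\rangle$. Thus $|\mu|\|Gq_k\|\le\|q_k-v\|\to0$, and closedness gives $Gv=0$.

(B) Fix $l$. Since $Gq_k\rightharpoonup Gv$ and $\Pi_l$ has finite rank, $W_l(q_k)\to W_l(v)$. Hence $GW_l(q_k)\rightharpoonup GW_l(v)$. Letting $k\to\infty$ in $\langle GW_l(q_k),v-W_l(q_k)\rangle\le0$, we get

$$\langle GW_l(v),\Pi_lGv\rangle\le0 .$$

As $l\to\infty$, we have $\Pi_lGv\to Gv$ and $W_l(v)\to v$, so $GW_l(v)\rightharpoonup Gv$. Therefore $\|Gv\|^2\le0$.

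(C) The mappings $G$ and $W_l$ are continuous, so $v\in D(W_l(v))$ for every $l$. Choose $\theta\in(\mu L,1)$, and let $l$ be so large that $t=\mu+l^{-1}$ satisfies $tL\le\theta$. Let $w_s$ be the points in (2.2) for this $l$ and $q=v$. The mapping $w\mapsto v-tGw$ is a $\theta$-contraction, so

$$\|Gw_l-Gw_{l-1}\|=t^{-1}\|w_{l+1}-w_l\|\le\theta^l\|Gv\|.$$

The inclusion $v\in D(w_l)$ reads $t\langle Gw_l,Gw_{l-1}\rangle\le\mu\|Gw_l\|^2$. Consequently,

$$l^{-1}\|Gw_l\|^2\le t\langle Gw_l,Gw_l-Gw_{l-1}\rangle\le t\theta^l\|Gv\|\|Gw_l\|.$$

Since $l\theta^l\to0$, both $Gw_l$ and $Gw_{l-1}$ tend to $0$ as $l\to\infty$. Hence $w_l=v-tGw_{l-1}\to v$, and $Gv=0$ by continuity.

For the last assertion, let $v$ lie in every $D(w)$. Apply the first assertion with $q_k=v$ and any system $\{e_m\}$ whose span contains $Gv$. This gives $v\in F(T)$. The reverse inclusion is (2.1). □

**Lemma 2.2** *Let $v_n\rightharpoonup v$ and $k\in\mathbb N$. Then $[v_n]_k$ takes a constant value $q$ along some subsequence, and*

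$$\|q-v\|\le2^{-k}\sqrt k+\|v-\Pi_kv\|.$$

*Proof* The sequence $\{v_n\}$ is bounded, so the integers $\lfloor2^k\langle v_n,e_m\rangle\rfloor$, $m\le k$, take finitely many values. This gives the subsequence. Along it, $\|q-\Pi_kv_n\|\le2^{-k}\sqrt k$ and $\Pi_kv_n\to\Pi_kv$. □

**Lemma 2.3** *Let $E$ be a nonempty closed convex set, $0<\rho<4$ and $R=I+\frac\rho2(P_E-I)$. For all $x$ and all $z\in E$,*

$$\|Rx-x\|\le2d(x,E),\qquad \|Rx-z\|^2\le\|x-z\|^2-\frac{\rho(4-\rho)}4\,d(x,E)^2 .$$

*Proof* The first inequality is clear. For the second, expand the square and use $\langle x-P_Ex,x-z\rangle\ge d(x,E)^2$. □

## 3 Main results

Let $J=\{1,\dots,m\}$ or $J=\mathbb N$. For $i\in J$, let $A_i:H\to K_i$ be a bounded linear operator between Hilbert spaces, and let $T_i:K_i\to K_i$ be $\kappa_i$-demicontractive. We consider

$$\Gamma=\{x\in H:A_ix\in F(T_i)\text{ for all }i\in J\}. \tag{3.1}$$

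The problem in [6] is the case $A_1=A_2=A$, $A_3=I$, $T_3=S$.

The objects of Section 2 that belong to $T_i$ are written $G_i,\mu_i,D_i,W_{i,l}$. For $w\in K_i$ put

$$R^\rho_{i,w}x=x-\frac\rho2\,\frac{\big(\langle G_iw,A_ix-w\rangle-\mu_i\|G_iw\|^2\big)_+}{\|A_i^*G_iw\|^2}\,A_i^*G_iw, \tag{3.2}$$

with $R^\rho_{i,w}x=x$ if $A_i^*G_iw=0$. For $\kappa_i=-1$ and $w=A_ix$, this is exactly the self-adaptive step used in (1.3).

**Theorem 3.1** *Suppose that each $K_i$ is separable, with a given orthonormal basis, that each $T_i$ is admissible, and that $\Gamma\ne\emptyset$. Let $u,x_1\in H$ and*

$$\begin{cases}y_n=\beta_nu+(1-\beta_n)R^{\rho_n}_{i_n',w_n'}\,x_n,\\[2pt] x_{n+1}=\alpha_nu+(1-\alpha_n)R^{\rho_n}_{i_n,w_n}\,y_n,\end{cases} \tag{3.3}$$

*where $i_n'\in J$ and $w_n'\in K_{i_n'}$ are arbitrary (for example, $w_n'=A_{i_n'}x_n$), and*

$$q_n=[A_{i_n}y_n]_{k_n},\qquad w_n=W_{i_n,l_n}(q_n).$$

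*Assume that $\{\alpha_n\},\{\beta_n\}\subset[0,1)$, $\{\rho_n\}\subset(0,4)$ and the triples $(i_n,k_n,l_n)\in J\times\mathbb N\times\mathbb N$ satisfy the following conditions:*

(i) *$\alpha_n\to0$, $\beta_n\to0$ and $\sum_n(\alpha_n+\beta_n)=\infty$;*

(ii) *$\inf_n\rho_n(4-\rho_n)>0$;*

(iii) *for each $(i,k,l)\in J\times\mathbb N\times\mathbb N$ there is $h\in\mathbb N$ such that this triple is used at least once in any $h$ consecutive iterations.*

*Then $\Gamma$ is closed and convex, and $\{x_n\}$ converges strongly to $P_\Gamma u$.*

*Proof* By Lemma 2.1, $\Gamma$ is closed and convex. Put $p=P_\Gamma u$ and $s_n=\|x_n-p\|^2$.

*Step 1: basic estimates.* By (2.1), each set $E=A_i^{-1}(D_i(w))$ contains $\Gamma$. If $A_i^*G_iw\neq0$, it is a closed half-space with this normal vector. If $A_i^*G_iw=0$, it equals $H$, since it is nonempty. In both cases

$$R^\rho_{i,w}=I+\tfrac\rho2(P_E-I).$$

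Let $E_n'$ and $E_n$ be the sets that correspond to the two lines of (3.3), and put

$$a_n=d(x_n,E_n'),\qquad b_n=d(y_n,E_n),\qquad c=\tfrac14\inf_n\rho_n(4-\rho_n).$$

By Lemma 2.3 and induction, all $x_n$ and $y_n$ lie within distance $M=\max\{\|u-p\|,\|x_1-p\|\}$ of $p$. The same lemma gives

$$\|y_n-x_n\|\le2a_n+2M\beta_n,\qquad\|x_{n+1}-y_n\|\le2b_n+2M\alpha_n, \tag{3.4}$$

and, with the convexity of $\|\cdot\|^2$,

$$s_{n+1}\le s_n-c(a_n^2+b_n^2)+(\alpha_n+\beta_n)M^2. \tag{3.5}$$

Next, the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ yields

$$\|y_n-p\|^2\le(1-\beta_n)s_n+2\beta_n\langle u-p,y_n-p\rangle,$$

$$s_{n+1}\le(1-\alpha_n)\|y_n-p\|^2+2\alpha_n\langle u-p,x_{n+1}-p\rangle .$$

Hence

$$s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\sigma_n, \tag{3.6}$$

where

$$\gamma_n=\alpha_n+(1-\alpha_n)\beta_n,\qquad\sigma_n=2\max\{\langle u-p,y_n-p\rangle,\langle u-p,x_{n+1}-p\rangle\}.$$

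Since $\gamma_n\ge\max\{\alpha_n,\beta_n\}$, we have $\sum\gamma_n=\infty$.

*Step 2: weak cluster points.* Let $s=\limsup_ns_n$. We show that

$$n_r\to\infty\ \text{ and }\ s_{n_r}\to s\quad\Longrightarrow\quad\limsup_{r\to\infty}\sigma_{n_r-1}\le0. \tag{3.7}$$

For fixed $h\in\mathbb N$, summing (3.5) gives

$$c\sum_{n=n_r-h}^{n_r-1}(a_n^2+b_n^2)\le s_{n_r-h}-s_{n_r}+o(1).$$

The upper limit of the right side is at most $s-s=0$. Together with (3.4), this shows that

$$\max_{n_r-h\le n<n_r}\big(b_n+\|y_n-x_{n_r}\|\big)\to0\qquad(r\to\infty). \tag{3.8}$$

Let $\bar x$ be a weak cluster point of $\{x_{n_r}\}$, and pass to a subsequence with $x_{n_r}\rightharpoonup\bar x$. Fix $i\in J$ and put $v=A_i\bar x$.

Fix also $k,l\in\mathbb N$, and take $h$ from (iii). For large $r$, the triple $(i,k,l)$ is used at some iteration $m_r\in[n_r-h,n_r-1]$. By (3.8), $y_{m_r}\rightharpoonup\bar x$ and $b_{m_r}\to0$. In particular, $A_iy_{m_r}\rightharpoonup v$. By Lemma 2.2, along a further subsequence $q_{m_r}$ has a constant value $q_{k,l}$, and

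$$\|q_{k,l}-v\|\le2^{-k}\sqrt k+\|v-\Pi_kv\|. \tag{3.9}$$

Along this subsequence, $E_{m_r}$ is the fixed closed convex set $E=A_i^{-1}\big(D_i(W_{i,l}(q_{k,l}))\big)$. The function $d(\cdot,E)$ is weakly lower semicontinuous and $d(y_{m_r},E)=b_{m_r}\to0$. Therefore $\bar x\in E$, that is,

$$v\in D_i\big(W_{i,l}(q_{k,l})\big).$$

Such a point $q_{k,l}$ exists for every pair $(k,l)$. By (3.9), $q_{k,l}\to v$ as $k\to\infty$ for each $l$. Lemma 2.1 now gives $v\in F(T_i)$.

Since $i$ was arbitrary, $\bar x\in\Gamma$, and so $\langle u-p,\bar x-p\rangle\le0$. This holds for every weak cluster point of the bounded sequence $\{x_{n_r}\}$. Moreover, $y_{n_r-1}-x_{n_r}\to0$ by (3.8). This proves (3.7).

*Step 3: strong convergence.* Suppose that $s>0$. There are $\delta\in(0,s/4)$ and $N$ such that

$$n\ge N\ \text{ and }\ s_{n+1}>s-\delta\quad\Longrightarrow\quad\sigma_n\le s/4,$$

since otherwise some subsequence would contradict (3.7). Enlarge $N$ so that $(\alpha_n+\beta_n)M^2\le s/4$ for $n\ge N$.

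If $n\ge N$ and $s_{n+1}>s-\delta$, then $s_n\ge s/2$ by (3.5), and (3.6) gives $s_{n+1}\le s_n-\gamma_ns/4$. Thus

$$s_{n+1}\le\max\{s-\delta,\ s_n-\gamma_ns/4\}\qquad\text{for all }n\ge N.$$

By induction,

$$s_{n+1}\le\max\Big\{s-\delta,\ s_N-\frac s4\sum_{j=N}^n\gamma_j\Big\}.$$

Since $\sum\gamma_j=\infty$, we obtain $\limsup s_n\le s-\delta$, a contradiction. Hence $s=0$ and $x_n\to p$. □

**Remark 3.2** (a) Condition (iii) is easy to meet. List the triples as $\pi_1,\pi_2,\dots$ in order of nondecreasing $\max\{i,k,l\}$, so that the entries of $\pi_j$ are at most $j$. At iteration $n$ use $\pi_{j(n)}$, where $2^{j(n)-1}$ is the largest power of $2$ dividing $n$. Then $\pi_j$ recurs with period $2^j$, and $\sum_{n\le N}j(n)\le2N$.

With $w_n'=A_{i_n'}x_n$, iteration $n$ needs at most $l_n+2$ evaluations of the mappings. The first $N$ iterations therefore need at most $4N$ evaluations. Apart from the given bases, only a fixed number of vectors is stored.

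(b) Some condition such as (ii) is needed, here and in [6]. In (1.3), take $H_1=H_2=\mathbb R$, $A=S=I$, $T_1=T_2=0$, $u=x_0=1$ and $\rho_n=2^{-n}$. Then $x_n\ge\prod_{j\ge0}(1-\rho_j/2)^2>0$ for all $n$, whereas $\Gamma=\{0\}$.

If no bases are available, they can be built during the run.

**Corollary 3.3** *Let the $K_i$ be arbitrary Hilbert spaces, and keep the other assumptions of Theorem 3.1. For each $i$, build the system $\{e_m\}$ in $K_i$ from an empty list as follows. At an iteration with $i_n=i$, append the Gram–Schmidt normalization of $A_iy_n$ (zero if this vector lies in the current span), and pad with zeros to length at least $\max\{k_n,l_n\}$. Compute $q_n$ and $w_n$, and then append the Gram–Schmidt normalization of $G_iq_n$. Then $x_n\to P_\Gamma u$.*

*Proof* Entries of a list never change, so the run is (3.3) for the final systems. Completeness of the basis was used only in Step 2, to ensure that $v\in K_0$ and, in case (B), that $G_iv\in K_0$. The subspace $K_0$ is weakly closed, and $v$ is the weak limit of the vectors $A_iy_{m_r}\in K_0$. Hence $v\in K_0$ and $q_{k,l}\to v$. In case (B), $G_iv$ is then the weak limit of the vectors $G_iq_{k,l}\in K_0$. □

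We next show that the rounding cannot be omitted. Recall Haugazeau's method (see [25]): $x_0=u$, and $x_{n+1}$ is the projection of $u$ onto

$$\{z:\langle x_n-Sx_n,z-Sx_n\rangle\le0\}\cap\{z:\langle u-x_n,z-x_n\rangle\le0\}. \tag{3.10}$$

**Proposition 3.4** *Let $\{\alpha_n\},\{\beta_n\}\subset[0,1)$ tend to $0$. There is a Lipschitz $(-1)$-demicontractive mapping $S:\ell^2\to\ell^2$ with exactly one fixed point such that, for $u=x_0=0$, each of the following sequences converges weakly to a point outside $F(S)$:*

(a) *the sequence* (1.3) *with $A=T_1=T_2=I$, in which the gradient terms vanish;*

(b) *Halpern's sequence $x_{n+1}=\beta_nu+(1-\beta_n)Sx_n$;*

(c) *Haugazeau's sequence.*

*Proof* Let $p,f_1,f_2,\dots$ be an orthonormal basis. For each $k$, divide the quarter circle from $f_k$ to $f_{k+1}$ into $2^k$ equal arcs. Let $\omega_1=f_1,\omega_2,\dots$ be the successive division points, and let $\theta_n$ be the angle between $\omega_n$ and $\omega_{n+1}$. Then $\omega_n\rightharpoonup0$, the angles $\theta_n\le\pi/4$ are nonincreasing, and $\sum\theta_n^2<\infty$. Put

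$$r_1=1,\qquad r_{n+1}=r_n\cos\theta_n,\qquad z_0=0,\qquad z_n=\frac{p+r_n\omega_n}{1+r_n^2}\quad(n\ge1).$$

Then $r_n\downarrow r>0$ and $z_n\rightharpoonup p/(1+r^2)\ne p$. Direct calculation gives

$$\langle z_n,p\rangle=\|z_n\|^2=\langle z_n,z_{n+1}\rangle\qquad(n\ge0). \tag{3.11}$$

Let $\varepsilon=\inf_n(1-\alpha_n)(1-\beta_n)>0$ and $Z=\{tz_n:n\ge0,\ \varepsilon\le t\le1\}$. The segments forming $Z$ are disjoint. For $n\ge1$, the coefficient of $\omega_n$ in $tz_n$ is at least $\varepsilon r/2$. Since $\omega_n\rightharpoonup0$, a norm convergent sequence in $Z$ meets only finitely many segments, so $Z$ is closed. Define $S_0:Z\to\ell^2$ by $S_0(tz_n)=z_{n+1}$.

We check that $S_0$ is Lipschitz. Let $m>n\ge1$ and $\Delta=\theta_n+\dots+\theta_{m-1}$. If $\omega_m$ and $\omega_n$ lie on the same quarter circle, their inner product is $\cos\Delta$. If they lie on adjacent ones, it is $\cos a\cos b$, where $a+b=\Delta$ and $a,b\in[0,\pi/2]$. In both cases $\Delta\le\pi$ and the inner product is at most $\cos(\Delta/2)$. In all other cases the two vectors are orthogonal. Hence $\|\omega_m-\omega_n\|\ge\min\{1,\Delta\}/\pi$, and

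$$\|tz_m-t'z_n\|\ge\frac{\varepsilon r}{2}\|\omega_m-\omega_n\|\ge\frac{\varepsilon r}{2\pi}\min\{1,\Delta\}\qquad(t,t'\in[\varepsilon,1]).$$

By (3.11), all $z_j$ lie on the sphere with diameter $[0,p]$, and for $j\ge1$,

$$\|z_{j+1}-z_j\|^2=\|z_{j+1}\|^2-\|z_j\|^2\le r_j^2-r_{j+1}^2\le\theta_j^2 .$$

Thus $\|z_{m+1}-z_{n+1}\|\le\min\{1,\Delta\}$. Finally, $z_0$ has distance at least $\varepsilon/\sqrt2$ from the other segments. So $S_0$ is Lipschitz, and by Kirszbraun's theorem it has a Lipschitz extension to $\ell^2$, again denoted by $S_0$.

Let $B_x=\{y:\langle x-y,p-y\rangle\le0\}$ be the closed ball with diameter $[x,p]$. Define

$$\lambda(x)=\min\{1,d(x,Z)\},\qquad Sx=p+(1-\lambda(x))\big(P_{B_x}S_0x-p\big).$$

Projection onto a ball is jointly Lipschitz in the point, the center and the radius. The function $1-\lambda$ is Lipschitz and has bounded support. Hence $S$ is Lipschitz. Also $Sx\in B_x$, which is (1.4) with $\kappa=-1$ and $z=p$.

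By (3.11), $\langle tz_n-z_{n+1},p-z_{n+1}\rangle=0$. Thus $S=S_0$ on $Z$, and $S$ has no fixed point there. Outside $Z$ we have $\|Sx-p\|\le(1-\lambda(x))\|x-p\|$ with $\lambda(x)>0$. Therefore $F(S)=\{p\}$.

By induction, $x_n=z_n$ in (a), and $x_{n+1}=(1-\beta_n)z_{n+1}$ in (b). In (c), suppose that $x_n=z_n$. By (3.11), $z_{n+1}$ satisfies both constraints in (3.10) with equality. Moreover, $u-z_{n+1}=(z_n-z_{n+1})+(u-z_n)$ is the sum of their outer normals. Hence $x_{n+1}=z_{n+1}$. In all three cases $x_n\rightharpoonup p/(1+r^2)$. □

For this single mapping, take $A_1=I$, $\kappa_1=-1$, $\rho_n=2$ and $w_n'=x_n$ in (3.3). If $q_n$ is replaced by the unrounded point $y_n$, then (3.3) becomes Halpern's iteration with interleaved weights, which can fail by (b).

Our last theorem concerns all algorithms. By a *method* we mean a rule that, at step $n$, chooses a query point $w_n$, receives $Tw_n$ and outputs a point $x_n$. Its choices may depend on $\kappa$, $L$, all answers received so far and a random seed. For a randomized method we require this dependence to be measurable. Storage and computation are unrestricted. Algorithms that use several evaluations per iteration, such as (3.3), are included by repeating outputs.

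**Theorem 3.5** *Let $\kappa>1$ and $(\kappa-1)L\ge2$. For every method there is a $\kappa$-demicontractive mapping $T:\ell^2\to\ell^2$ such that $I-T$ is $L$-Lipschitz, $T$ has exactly one fixed point $z$, $\|z\|\le13$, and*

$$\mathbb P(x_n\rightharpoonup z)\le\tfrac12 .$$

*In particular, for a deterministic method, $\{x_n\}$ does not converge to $z$ even weakly.*

*Proof* Let $e,f_0,f_1,\dots$ be an orthonormal basis. For a nonempty set $\mathcal P$ of pairs $(c,r)\in e^\perp\times(0,1]$, put

$$\varphi_{\mathcal P}(w)=\inf_{(c,r)\in\mathcal P}\max\{r,\|w-c\|\},\qquad T_{\mathcal P}w=w-L\varphi_{\mathcal P}(w)e .$$

The function $\varphi_{\mathcal P}$ is $1$-Lipschitz and satisfies $\varphi_{\mathcal P}(w)\ge|\langle w,e\rangle|$. Hence $G=I-T_{\mathcal P}$ is $L$-Lipschitz, and every fixed point $z$ lies in $e^\perp$. For such $z$, since $\mu L\ge1$,

$$\langle Gw,z-w\rangle=-L\varphi_{\mathcal P}(w)\langle w,e\rangle\le L^{-1}\|Gw\|^2\le\mu\|Gw\|^2 .$$

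By (2.1), $T_{\mathcal P}$ is $\kappa$-demicontractive whenever it has a fixed point.

*Construction.* We build sets $\mathcal P_1\subset\mathcal P_2\subset\cdots$, each a union of finite chains of pairs. The chains are numbered $k=0,1,2,\dots$. In $\mathcal P_1$, chain $k$ consists of the single pair $(c_k,1)$, where

$$c_0=-6f_0,\qquad c_k=6f_0+6f_k\quad(k\ge1).$$

To *extend* a chain with last pair $(c,r)$ means to append $(c+2rf_N,r/2)$ for some $N\ge1$. If $|\langle w-c,f_N\rangle|\le r/2$, then

$$\|w-c-2rf_N\|^2\ge\|w-c\|^2+2r^2, \tag{3.12}$$

so the extension does not change the value of $\varphi$ at $w$.

At first, chain $1$ is *active*. Given $\mathcal P_n$, run the method for $n$ steps on $T_{\mathcal P_n}$, and let $\eta_n$ be the probability that $\langle x_n,f_0\rangle>0$ in this run. Obtain $\mathcal P_{n+1}$ as follows.

- If $\eta_n<1/2$, extend the active chain.
- If $\eta_n\ge1/2$, extend chain $0$ and increase the number of the active chain by one.

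For each seed, the $n$ queries $w$ of this run satisfy $\langle w-c,f_N\rangle\to0$ as $N\to\infty$. We may therefore choose $N$ so that, with probability at least $1-2^{-n}$, (3.12) holds at all these queries. On that event, the runs on $T_{\mathcal P_n}$ and $T_{\mathcal P_{n+1}}$ with the same seed agree for $n$ steps.

Let $\mathcal P=\bigcup_n\mathcal P_n$ and $T=T_{\mathcal P}$. Outside an event of probability at most $2^{1-n}$, the first $n$ queries and answers are the same for all $T_{\mathcal P_m}$ with $m\ge n$. Since $\varphi_{\mathcal P_m}\to\varphi_{\mathcal P}$ pointwise, they are then also the same for $T$. Thus, in the run on $T$,

$$\big|\mathbb P(\langle x_n,f_0\rangle>0)-\eta_n\big|\le2^{1-n}. \tag{3.13}$$

*The fixed point.* Exactly one chain of $\mathcal P$ is infinite. It is chain $0$ if $\eta_n\ge1/2$ infinitely often, and the last active chain otherwise.

The centers of a chain move by a total distance of at most $4$. So the centers of the infinite chain converge to a point $z$ with $\|z\|\le6\sqrt2+4<13$, and $\varphi_{\mathcal P}(z)=0$.

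Conversely, if $\varphi_{\mathcal P}(w)=0$, there is a sequence of pairs in $\mathcal P$ with $r\to0$ and $c\to w$. Centers in different chains are at least $6\sqrt2-8>0$ apart, so these pairs eventually lie in one chain. That chain is infinite, and $w=z$. Hence $F(T)=\{z\}$.

It remains to estimate the probability of convergence.

*Case 1: $\eta_n<1/2$ for all large $n$.* Then $\langle z,f_0\rangle=6$, so $x_n\rightharpoonup z$ forces $\langle x_n,f_0\rangle>0$ eventually. By Fatou's lemma and (3.13), this has probability at most $\liminf\eta_n\le1/2$.

*Case 2: $\eta_n\ge1/2$ infinitely often.* Then $\langle z,f_0\rangle=-6$, so $x_n\rightharpoonup z$ forces $\langle x_n,f_0\rangle\le0$ eventually. In the same way, this has probability at most $\liminf(1-\eta_n)\le1/2$. □

Theorem 3.1, applied to one mapping with $A_1=I$, and Theorem 3.5 together give the exact threshold.

**Corollary 3.6** *Let $\kappa\in\mathbb R$ and $L>0$. Consider all $\kappa$-demicontractive mappings $T:\ell^2\to\ell^2$ for which $I-T$ is $L$-Lipschitz. A method that almost surely converges strongly to a fixed point of each of them exists if and only if $(\kappa-1)L<2$. In that case the deterministic algorithm* (3.3) *is such a method.*

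**Remark 3.7** The regularity assumptions in (A) and (B) cannot be deleted either. Both examples below act on $\mathbb R^2$ and defeat every deterministic method. Write $w=(w^1,w^2)$.

For (A), fix $(a,b)$. Put $Gw=w-(a,b)$ on the line $w^2=b$, and

$$Gw=\big(0,\ \operatorname{sign}(w^2-b)\,2^{\lfloor\log_2|w^2-b|\rfloor}\big)$$

off this line. Then $T=I-G$ is $(-1)$-demicontractive, with unique fixed point $(a,b)$. Off the line, the values of $G$ belong to a countable set independent of $(a,b)$. A method that receives only such values has countably many possible queries. Choose $b$ different from their second coordinates. The line is then never queried, so the outputs do not depend on $a$.

For (B), put $Gw=(0,1)$ if $w^2\ge0$ and $Gw=(0,-1)$ if $w^2<0$, except that $G(a,0)=0$. Then $T=I-G$ is $1$-demicontractive, with unique fixed point $(a,0)$, and $G$ is even demiclosed at the origin. A deterministic method produces the same outputs for all but countably many $a$.

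## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441-453 (2002)
3. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
4. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
5. He, S, Zhao, Z: Strong convergence of a relaxed CQ algorithm for the split feasibility problem. J. Inequal. Appl. **2013**, 197 (2013)
6. Tang, J, Chang, SS: Strong convergence theorem of two-step iterative algorithm for split feasibility problems. J. Inequal. Appl. **2014**, 280 (2014)
7. Moudafi, A: The split common fixed-point problem for demicontractive mappings. Inverse Probl. **26**, 055007 (2010)
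8. Hanjing, A, Suantai, S: The split common fixed point problem for infinite families of demicontractive mappings. Fixed Point Theory Appl. **2018**, 14 (2018)
9. Kitkuan, D, Kumam, P, Berinde, V, Padcharoen, A: Adaptive algorithm for solving the SCFPP of demicontractive operators without a priori knowledge of operator norms. An. Şt. Univ. Ovidius Constanţa **27**(3), 153-175 (2019)
10. Gebregiorgis, S, Kumam, P, Sitthithakerngkiet, K: Relaxed inertial self-adaptive algorithm for the split feasibility problem with multiple output sets and fixed-point problem in the class of demicontractive mappings. Fixed Point Theory Algorithms Sci. Eng. **2024**, 15 (2024)
11. Yao, Y, Liou, YC, Yao, JC: Split common fixed point problem for two quasi-pseudo-contractive operators and its algorithm construction. Fixed Point Theory Appl. (2015). doi:10.1186/s13663-015-0376-4
12. Diakonikolas, J, Daskalakis, C, Jordan, MI: Efficient methods for structured nonconvex-nonconcave min-max optimization. In: Proc. AISTATS (2021)
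13. Pethick, T, Latafat, P, Patrinos, P, Fercoq, O, Cevher, V: Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems. In: Proc. ICLR (2022)
14. Alacaoglu, A, Kim, D, Wright, SJ: Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. In: Proc. ICML (2024)
15. Bauschke, HH, Chen, J, Wang, X: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. J. Nonlinear Convex Anal. **15**, 129-135 (2014)
16. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276-286 (2008)
17. Solodov, MV, Svaiter, BF: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765-776 (1999)
18. Fan, Y, Li, Y, Chen, B: Weaker MVI condition: extragradient methods with multi-step exploration. In: Proc. ICLR (2024)
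19. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
20. Browder, FE: Convergence theorems for sequences of nonlinear operators in Banach spaces. Math. Z. **100**, 201-225 (1967)
21. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
22. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. **22**, 81-86 (1975)
23. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
24. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
25. Bauschke, HH, Combettes, PL: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248-264 (2001)
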